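\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Initialization:}}
\renewcommand{\algorithmicensure}{\textbf{Iteration:}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\HT}{\mathrm H}
\newcommand{\TT}{\mathrm T}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\mathbb R}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Optimal Convergence Rates of Hermitian Quasi-Newton Proximal Methods for Complex-Valued Image Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Complex quasi-Newton proximal methods for compressed sensing MRI model the curvature of the regularizer by a Hermitian matrix. The true Hessian also has a conjugate-linear part, which no Hermitian matrix represents. This paper asks how much of the loss can be recovered by changing the Hermitian matrix from step to step. We allow every rule that knows the regularizer completely and accesses the data term through Hermitian-weighted proximal mappings. For each positive definite quadratic regularizer, we determine the optimal number of steps over least-squares data terms, up to absolute constants, from the circularity coefficients of the regularizer. If the leading $16k$ coefficients all equal $\sigma$, the minimax relative error after $k$ steps is exactly $(\sigma/(1+\sqrt{1-\sigma^2}))^k$, and one fixed matrix attains it. A real-linear metric solves the same problems in a single step. We also prove that, for every smooth regularizer other than a Hermitian quadratic, convex or not, there are strongly convex problems on which no such rule converges superlinearly, even with randomization.
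\end{abstract}

\begin{IEEEkeywords}
CS MRI, complex domain, quasi-Newton, circularity coefficients, oracle complexity, superlinear convergence.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{MAGES} in magnetic resonance imaging (MRI) carry a phase as well as a magnitude. Compressed sensing (CS) MRI \cite{lustig} therefore leads to a minimization problem over complex vectors,
\begin{equation}\label{eq:P}
x^*=\arg\min_{x\in\C^N}F(x)\equiv h(x)+f(x).
\end{equation}
The convex data term $h$ changes with each scan. Usually $h(x)=\frac12\|Ax-y\|^2$, where $A$ is the forward model and $y$ the k-space data, and $h$ may include a constraint. The regularizer $f$ is chosen once. It may be hand-crafted, or it may be the potential of a gradient-driven denoiser \cite{cohen,hurault}.

We write $\ip{u}{v}=\Re(u^\HT v)$ and take gradients and Hessians with respect to this inner product. For a real-linear, self-adjoint $Q\succ0$, put $\|x\|_Q^2=\ip{x}{Qx}$. Spans and orthogonality are complex. The next two subsections describe the question and the related work.

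\subsection{Inverse Problems with Hermitian Metrics}
The complex quasi-Newton proximal method (CQNPM) of Hong et al.\ \cite{hong25} iterates
\begin{equation}\label{eq:cqnpm}
x_{k+1}=\arg\min_x\ h(x)+\tfrac12\big\|x-x_k+B_k^{-1}\nabla f(x_k)\big\|_{B_k}^2.
\end{equation}
The right side is a weighted proximal mapping (WPM). The matrix $B_k$, into which we absorb the stepsize, is Hermitian positive definite and is built from iterates and gradients of $f$. An earlier version \cite{hong24} approximated the Hessian $A^\HT A$, which is itself Hermitian. For a general $f$, as observed in \cite{hong25}, the inner product of a step with the corresponding gradient difference is not real, so no Hermitian matrix satisfies the secant equation. CQNPM keeps only the real part. Its authors suggest that a Hermitian version of BFGS could be faster, and they expect superlinear convergence if the Dennis--Mor\'e condition \cite{dennis} holds.

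The imaginary part arises because the Hessian of $f$ has the form $x\mapsto Rx+S\bar x$. Clearly one Hermitian matrix cannot reproduce $S$. However, a method uses a whole sequence of matrices, each with $N^2$ free real parameters and each chosen after seeing the previous results. We therefore ask: \emph{how fast can a method with Hermitian metrics be, if the metrics are chosen as well as possible?}

\subsection{Known Rates and Lower Bounds}
With real-linear metrics, proximal Newton-type methods converge superlinearly under the Dennis--Mor\'e condition \cite{lee}, and methods with such metrics can be written in complex notation \cite{sorber}. Dropping the block $S$ is a known simplification of Newton's method \cite{kreutz}. The closest result to our question is due to Bakhurin et al.\ \cite[Lemma 2.2]{bakhurin}. For sums of squared moduli of holomorphic functions, they showed that this particular iteration converges locally with a linear factor equal to the largest singular value of the normalized block $S$. Such singular values are called circularity coefficients in signal processing \cite{eriksson}. Upper bounds for CQNPM and for a subspace variant appear in \cite{hong25,gksm}. Knyazev and Lashuk \cite{knyazev} studied variable Hermitian preconditioners chosen to be as bad as possible, whereas ours are chosen by the method.

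Our upper bound builds on Peaceman--Rachford splitting. Giselsson and Boyd \cite{giselsson} proved its factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, showed that it is tight for that algorithm, and studied the selection of a fixed metric. Brice\~no-Arias and Rold\'an \cite{briceno} improved the factor by moving smoothness from one term to the other, a device that we also use.

Our main results are lower bounds. They use the resisting oracle of Nemirovsky and Yudin \cite{nemirovsky} and a geometrically decaying chain like Nesterov's \cite{nesterov}. For randomized methods we hide random directions behind small slacks, as Woodworth and Srebro \cite{woodworth} do. The bounds for proximal and fixed-point oracles in \cite{woodworth,park,jang} fix the metric up to a scalar. They say nothing about full adaptive metrics, and their analog is false here for real-linear metrics. To our knowledge, no lower bound covering all adaptive Hermitian metrics was known.

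\subsection{Contributions and Roadmap}
This paper makes three contributions.
\begin{itemize}
\item We find the exact minimax error of Hermitian methods when the leading circularity coefficients are equal. Adapting the metric then gains nothing. In high dimension, randomization gains nothing over convex data terms either.
\item For every positive definite quadratic regularizer, we determine the optimal number of WPMs over least-squares data terms within a factor of $32$. The lower bound also holds locally for nonquadratic regularizers.
\item In every dimension, we rule out superlinear convergence over smooth convex data terms unless $f$ is a Hermitian quadratic. Hence no Hermitian update based on iterates and derivatives of $f$ can guarantee the Dennis--Mor\'e condition on that class.
\end{itemize}

Section~\ref{sec:method} defines the class of methods and an optimal member. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:examples} evaluates them for two MRI regularizers. The appendices contain all proofs.

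\section{Proposed Method}\label{sec:method}
This section first specifies how a method may access $h$. It then introduces the circularity coefficients and the algorithm.

For $0<\ell<\infty$, let $\mathcal H_\ell$ be the class of convex functions with $\ell$-Lipschitz gradient. Let $\mathcal L_\ell\subset\mathcal H_\ell$ consist of the terms $\frac12\|Ax-y\|^2$ with $\|A\|^2\le\ell$. We also allow $\ell=\infty$, with $1/\ell=0$. The class $\mathcal H_\infty$ contains all closed proper convex functions. The class $\mathcal L_\infty$ contains all least-squares terms and the characteristic functions of nonempty sets $\{x:Ax=y\}$.

\begin{definition}[Hermitian method]\label{def:method}
A call consists of a vector $w$ and a Hermitian matrix $H\succ0$. If $\ell<\infty$, any Hermitian $H\succeq0$ is allowed. The answer is the unique pair $(x,g)$ with
\begin{equation}\label{eq:call}
x+Hg=w,\qquad g\in\partial h(x),
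\end{equation}
together with $h(x)$. A Hermitian method knows $f$ and $\ell$. Each call, and the output $\hat x_k$ after $k$ calls, is an arbitrary measurable function of the earlier answers. A randomized method may also use a random seed independent of $h$.
\end{definition}

For $H\succ0$, the point $x$ is the WPM of $w$ in the metric $H^{-1}$. Thus the definition includes \eqref{eq:cqnpm} with any rule for $B_k$ that uses past answers and any derivatives of $f$. It permits momentum and line searches, and places no bound on memory or on the eigenvalues of $B_k$. The choice $H=0$ evaluates $h$ and $\nabla h$. The choice $H=V(V^\HT BV)^{-1}V^\HT$ gives the unconstrained subspace step of \cite{gksm}.

Now let $f(x)=\frac12\|x\|_Q^2$ with $Q\succ0$ real-linear. If real-linear $H$ were allowed, the call $H=Q^{-1}$, $w=0$ would return $x^*$. Every further call is therefore a cost of the Hermitian restriction alone. Define
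\begin{equation}\label{eq:defP}
P=Q^{-1}+\ell^{-1}I,\qquad \|x\|_*=\|Qx\|_P,
\end{equation}
so that $\|x\|_*^2=\|x\|_Q^2+\|Qx\|^2/\ell$. Write $Px=Rx+S\bar x$, where $R\succ0$ is Hermitian and $S=S^\TT$. Takagi's factorization of a complex symmetric matrix \cite[Cor.~4.4.4]{horn} gives
\[
-R^{-1/2}S\bar R^{-1/2}=U\Sigma U^\TT,
\]
with $U$ unitary and $\Sigma=\mathrm{diag}(\sigma_1\ge\dots\ge\sigma_N\ge0)$. We call the $\sigma_j$ the \emph{circularity coefficients}. Set
\begin{equation}\label{eq:gamma}
\kappa_j=\frac{1+\sigma_j}{1-\sigma_j},\qquad
\gamma_j=\frac{\sqrt{\kappa_j}-1}{\sqrt{\kappa_j}+1}
=\frac{\sigma_j}{1+\sqrt{1-\sigma_j^2}},
\end{equation}
and $\gamma_j=0$ for $j>N$. The $\gamma_j$ all vanish when $Q$ is Hermitian, however ill-conditioned it is.

Let $T=R^{1/2}U(I-\Sigma^2)^{1/4}$, with columns $t_j$. For $0\le r\le N$, let $D_r$ multiply $\Re z_j$ by $\kappa_j^{1/2}$ and $\Im z_j$ by $\kappa_j^{-1/2}$ for $j\le r$, and leave the other coordinates unchanged. Put
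\[
K_r=TD_r^{-1}T^\HT,\qquad H_r=K_r-\ell^{-1}I.
\]
Algorithm~\ref{alg} states the method. For $r=0$, each iteration is a step of the form \eqref{eq:cqnpm} in the fixed Hermitian metric $H_0^{-1}$, followed by a correction that does not involve $h$. When all $\sigma_j$ are equal, this is Peaceman--Rachford splitting after the transfer of smoothness in \eqref{eq:defP}.

For $r>0$ the operator $H_r$ is only real-linear. Appendix~\ref{app:contract} shows that, for $h\in\mathcal L_\ell$, step~\ref{st:call} still costs one Hermitian call after $r$ preliminary calls.

\begin{algorithm}[t]
\caption{Balanced Hermitian Proximal Method}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0=0$, an integer $r$, and $\theta=(1-\gamma_{r+1}^2)/2$
\ENSURE
\FOR{$k=0,1,\dots$}
\STATE $w_k\leftarrow x_k-H_rQx_k$
\STATE Find $(x,g)$ with $x+H_rg=w_k$ and $g\in\partial h(x)$\label{st:call}
\STATE $x_{k+1}\leftarrow x_k-\theta\,Q^{-1}(I+P^{-1}K_r)(g+Qx_k)$
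\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}
We state two alternative assumptions on the regularizer and four lemmas, and then give one theorem for each assumption.

\begin{assume}[Quadratic regularizer]\label{as:quad}
$f(x)=\frac12\|x\|_Q^2$, where $Q$ is real-linear, self-adjoint and positive definite.
\end{assume}

\begin{assume}[Smooth regularizer]\label{as:smooth}
$f$ is twice continuously differentiable and $\nabla f$ is $L$-Lipschitz. It need not be convex.
\end{assume}

\begin{lemma}[Normal form]\label{lem:normal}
Under Assumption~\ref{as:quad}, we have $\sigma_1<1$, $P=K_N$, and $H_0\succ0$.
\end{lemma}

\begin{lemma}[Contraction]\label{lem:contract}
Under Assumption~\ref{as:quad}, let either $h\in\mathcal H_\ell$ and $r=0$, or $h\in\mathcal L_\ell$ and $0\le r\le N$. Then $k\ge1$ iterations of Algorithm~\ref{alg} can be carried out with $k+r$ Hermitian calls, and
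\[
\|x_k-x^*\|_*\le\gamma_{r+1}^k\|x^*\|_*.
\]
\end{lemma}

The lower bounds pass through a model problem. For $0<\gamma<1$, define a norm on $\C^n$, viewed as a real space, by $\|p-\gamma\bar p\|_\gamma=\|p\|$. For a closed proper convex $\varphi$, consider
\begin{equation}\label{eq:model}
z^*=\arg\min_{z\in\C^n}\ \varphi(z)+\tfrac12\|z\|_\gamma^2.
\end{equation}
Calls to $\varphi$ always have positive definite matrices.

\begin{lemma}[Reduction]\label{lem:reduce}
Under Assumption~\ref{as:quad}, let $0<\gamma\le\gamma_{2n}$. There is an injective $W\in\C^{N\times n}$ with the following property. Define $h_\varphi\in\mathcal H_\ell$ by
\begin{equation}\label{eq:lift}
h_\varphi(x)=\min_z\ \varphi(z)+\tfrac\ell2\|x-Wz\|^2,
\end{equation}
where for $\ell=\infty$ the penalty is the constraint $x=Wz$. Every Hermitian method for the problems $f+h_\varphi$ yields a Hermitian method for \eqref{eq:model} such that, for all $\varphi$ and $k$,
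\[
\|\hat z_k-z^*\|_\gamma\le\|\hat x_k-x^*\|_*,\qquad\|z^*\|_\gamma=\|x^*\|_*.
\]
\end{lemma}

\begin{lemma}[Indistinguishable pair]\label{lem:pair}
Let $k\ge1$, $n=8k$ and $b\in\C^n$. For every deterministic Hermitian method for \eqref{eq:model}, there are two $k$-dimensional complex affine subspaces $\mathcal A_\pm\subset b^\perp$ whose characteristic functions give the same answers to its first $k$ calls. The corresponding solutions satisfy
\[
\|z_\pm\|_\gamma=1,\qquad\|z_+-z_-\|_\gamma=2\gamma^k.
\]
\end{lemma}

Appendices~\ref{app:normal}--\ref{app:pair} prove these lemmas. Lemma~\ref{lem:pair} is the central one. Its subspaces form a chain in which a vector $a_j$ is linked to the next vector only through its conjugate $\bar a_j$. A call in the metric $B$ could pass this link if $B$ coupled $a_j$ to $\bar a_j$. For a complex matrix $B$, the coupling $a^\TT Ba$ is a polynomial in $a$, so we can choose $a_j$ among its zeros, whatever $B$ is. For a real-linear metric the coupling contains a Hermitian form, which can prevent it from vanishing.

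For a class $\mathcal F$ of data terms, let $E_k(\mathcal F)$ be the infimum of all $\varepsilon$ for which some deterministic Hermitian method guarantees $\|\hat x_k-x^*\|_*\le\varepsilon\|x^*\|_*$ for every $h\in\mathcal F$.

\begin{theorem}[Optimal rates]\label{thm:rates}
Under Assumption~\ref{as:quad}, the following hold for every $\ell\in(0,\infty]$.
\begin{itemize}
\item For all $k\ge1$,
\begin{equation}\label{eq:main}
\gamma_{16k}^k\le E_k(\mathcal L_\ell)\le E_k(\mathcal H_\ell)\le\gamma_1^k.
\end{equation}
In particular, both minimax errors equal $\gamma_1^k$ if $\sigma_1=\sigma_{16k}$.
\item For $0<\varepsilon<1$, let $k_\varepsilon=\min\{k\ge1:\gamma_k^k\le\varepsilon\}$. Then
\[
\tfrac1{16}k_\varepsilon\le\min\{k\ge1:E_k(\mathcal L_\ell)\le\varepsilon\}\le2k_\varepsilon.
\]
\item Given $k\ge1$ and $\gamma,\varepsilon\in(0,1)$, there is an $n_0=n_0(k,\gamma,\varepsilon)$ such that, if $\gamma_{n_0}\ge\gamma$, some distribution on $\mathcal H_\ell$ forces every randomized Hermitian method to have
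\[
\|\hat x_k-x^*\|_*\ge(\gamma^k-\varepsilon)\|x^*\|_*,\qquad x^*\ne0,
\]
with probability at least $1-\varepsilon$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:rates}. The hard matrix $A$ in \eqref{eq:main} has orthogonal rows of equal norm, and its number of rows can be prescribed anywhere from $k+1$ to $N-k$. The bound therefore does not depend on the undersampling ratio. The second part shows that a few large circularity coefficients cost only a few calls, while many of them set the rate.

\begin{theorem}[General regularizers]\label{thm:general}
Under Assumption~\ref{as:smooth}, the following hold.
\begin{itemize}
\item Suppose that $Q=\nabla^2f(x_0)\succ0$ at some point $x_0$. Define $\gamma_j$ and $\|\cdot\|_*$ from $Q$ and $\ell$, and let $\gamma_{16k}>0$. For every deterministic Hermitian method and every small $\delta>0$, there is an $h\in\mathcal L_\ell$ for which $F$ has a local minimizer $x^*$ with
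\begin{align*}
\|x_0-x^*\|_*&=\delta+o(\delta),\\
\|\hat x_k-x^*\|_*&\ge\gamma_{16k}^k\,\delta-o(\delta).
\end{align*}
The remainders are uniform over methods, and $x^*$ is the only stationary point in a fixed ball around $x_0$.
\item Suppose that $\nabla f$ is not of the form $x\mapsto Bx+b$ with $B$ Hermitian. Then there are $c>0$ and a distribution on $2L$-strongly convex functions $h\in\mathcal H_{4L}$ such that every randomized Hermitian method almost surely satisfies
\[
\liminf_{k\to\infty}\|\hat x_k-x^*\|^{1/k}\ge c.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:general}. The second part holds in every dimension, including $N=1$. For strongly convex $f$ it is a dichotomy, because in the excluded case the single call $H=B^{-1}$, $w=-B^{-1}b$ returns $x^*$.

It also settles whether a Hermitian update can ensure the Dennis--Mor\'e condition for smooth convex data terms. In secant form, that condition for \eqref{eq:cqnpm} reads
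\begin{equation}\label{eq:DM}
\|\nabla f(x_{k+1})-\nabla f(x_k)-B_ks_k\|=o(\|s_k\|),
\end{equation}
with $s_k=x_{k+1}-x_k$. For the data terms above, $F$ is $L$-strongly convex, and the left side equals $\|\nabla F(x_{k+1})\|\ge L\|x_{k+1}-x^*\|$. Hence \eqref{eq:DM} would imply superlinear convergence, so it fails almost surely. In contrast, the real-linear choice $B_k=\nabla^2f(x_k)$ gives strongly convex subproblems and satisfies \eqref{eq:DM} near $x^*$ for all these data terms.

\section{Analytical Examples}\label{sec:examples}
This section computes the bounds in closed form for two standard regularizers. No numerical experiments were run.

\subsection{Phase-Constrained Reconstruction}
Partial Fourier methods penalize the imaginary part of a phase-corrected image \cite{bydder}. Take
\[
f(x)=\tfrac{\mu_1}2\|\Re x\|^2+\tfrac{\mu_2}2\|\Im x\|^2,\qquad0<\mu_1<\mu_2.
\]
All $\kappa_j$ equal $(\mu_1^{-1}+\ell^{-1})/(\mu_2^{-1}+\ell^{-1})$. For a $256\times256$ image, \eqref{eq:main} is thus an equality for every $k\le4096$. With $\ell=\mu_2=1$ and $\mu_1=1/199$, we get $\kappa_j=100$ and $E_k=(9/11)^k$. Guaranteeing a relative error of $10^{-6}$ takes exactly $69$ Hermitian calls, compared with one real-linear call. The matrix $H_0=19I$ is optimal, so no deterministic Hermitian update improves on a scalar in the worst case.

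\subsection{Smoothed Sparsity Penalty}
Phase invariance of $f$ does not remove the obstruction. Let $f(x)=\sum_j(|x_j|^2+\epsilon^2)^{1/2}$ and $\ell=\infty$. At an entry of modulus $t$, the tangential curvature is $1+t^2/\epsilon^2$ times the radial one, and these ratios are the $\kappa_j$. If $x_0$ has $16k$ entries of modulus at least $t$, then $\gamma_{16k}\ge1-2\epsilon/t$. By Theorem~\ref{thm:general}, if $k<t/(4\epsilon)$, no deterministic method can guarantee to halve the error near $x_0$ with $k$ calls. This includes reweighted least squares with arbitrary Hermitian weights. For real images, Newton's method for the same penalty is itself a diagonal reweighting.

\section{Conclusion and Future Work}
The speed of proximal methods with Hermitian metrics is limited by the circularity coefficients of the regularizer, even when its Hessian is known exactly. Within Definition~\ref{def:method}, better Hessian estimation cannot remove this limit. Leaving the class is inexpensive: it is enough to replace a rank-one term $uu^\HT$ by $x\mapsto u\,\Re(u^\HT x)$. This suggests that a BFGS version of CQNPM should use the real inner product. Three limitations remain.
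\begin{itemize}
\item \textbf{Access to the forward model:} The lower bounds do not cover rules that read $A$ directly to design the metric. The hard matrices are not claimed to come from a physical coil array.
\item \textbf{Data terms:} The two results on randomized methods use nonquadratic $h$. This is necessary in the second part of Theorem~\ref{thm:general}, since $N+1$ calls identify a least-squares term. We do not know whether the third part of Theorem~\ref{thm:rates} holds for $\mathcal L_\ell$.
\item \textbf{Trained denoisers:} We have not measured the circularity coefficients of trained networks, so the size of the effect for them is unknown.
\end{itemize}

\appendices

\section{Proof of Lemma~\ref{lem:normal}}\label{app:normal}
Let $T_0=R^{1/2}U$. Then $R=T_0T_0^\HT$ and $S=-T_0\Sigma T_0^\TT$, so
\[
Px=T_0(z-\Sigma\bar z),\qquad z=T_0^\HT x.
\]
The map $z\mapsto z-\Sigma\bar z$ multiplies $\Re z_j$ by $1-\sigma_j$ and $\Im z_j$ by $1+\sigma_j$. Since $P\succ0$, we get $\sigma_1<1$. Dividing these multipliers by $(1-\sigma_j^2)^{1/2}$ gives $P=TD_N^{-1}T^\HT$.

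Clearly $K_0=TT^\HT\succ0$, which settles the case $\ell=\infty$. Otherwise let $K_0u=\lambda u$ with $\|u\|=1$, and put $z=T^\HT u$. Multiplication by $\mathrm i$ exchanges real and imaginary parts up to sign. Therefore
\[
\lambda^2\|u\|_{P^{-1}}^2=\|z\|_{D_N}^2=\|\mathrm iz\|_{D_N^{-1}}^2=\|\mathrm iu\|_P^2.
\]
As $P\succ\ell^{-1}I$, this gives $\lambda^2\ell>1/\ell$. Hence $H_0\succ0$.

\section{Proof of Lemma~\ref{lem:contract}}\label{app:contract}
For $h\in\mathcal H_\ell$, $g\in\partial h(x)$ and $g'\in\partial h(x')$, cocoercivity \cite[Thm.~2.1.5]{nesterov}, or monotonicity if $\ell=\infty$, gives
\begin{equation}\label{eq:coco}
\ip{g-g'}{(x-g/\ell)-(x'-g'/\ell)}\ge0.
\end{equation}
Let $(x,g)$ be the pair in step~\ref{st:call}. Set $g^*=-Qx^*\in\partial h(x^*)$, $e=Q(x_k-x^*)$ and $d=g+Qx_k$. Then $g-g^*=d-e$, and
\[
x-g/\ell=PQx_k-K_rd,\qquad x^*-g^*/\ell=PQx^*.
\]
So \eqref{eq:coco} reads $\ip{d-e}{Pe-K_rd}\ge0$. With $u=(I+P^{-1}K_r)d$, this is
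\[
\ip{u}{Pe}\ge\|e\|_P^2+\|d\|_{K_r}^2.
\]
By Lemma~\ref{lem:normal}, each eigenvalue $\lambda$ of $K_r^{-1}P$ equals $1$ or $\kappa_j^{\pm1/2}$ for some $j>r$. Thus $\lambda+2+\lambda^{-1}\le4/(1-\gamma_{r+1}^2)=2/\theta$, and
\[
\|u\|_P^2=\ip{d}{(P+2K_r+K_rP^{-1}K_r)d}\le\tfrac2\theta\|d\|_{K_r}^2.
\]
Combining the last two inequalities gives
\[
\|x_{k+1}-x^*\|_*^2=\|e-\theta u\|_P^2\le(1-2\theta)\|e\|_P^2.
\]
The right side is $\gamma_{r+1}^2\|x_k-x^*\|_*^2$, as claimed.

It remains to count calls when $r>0$ and $h\in\mathcal L_\ell$. Let $g(w)$ be the subgradient returned by the call $(w,H_0)$. Equation \eqref{eq:call} is now a complex-linear system, so $g(w)=g(0)+Mw$ for a complex matrix $M$. Calls at $0,t_1,\dots,t_r$ determine $M$ on $\mathcal T=\spn\{t_1,\dots,t_r\}$, which contains the range of $K_0-K_r$. Given $g(w_k)$, solve the known real-linear system
\[
v=(K_0-K_r)\big(g(w_k)+Mv\big),\qquad v\in\mathcal T.
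\]
Then $g=g(w_k)+Mv=g(w_k+v)$ and its associated point $x$ satisfy $x+H_rg=w_k$. Only $g$ is needed for the update.

The system is square and nonsingular. Indeed, let $v$ solve its homogeneous version. Applying \eqref{eq:coco} to the answers at $v$ and $0$ gives
\[
0\le\ip{Mv}{v-K_0Mv}=-\|Mv\|_{K_r}^2,
\]
so $Mv=0$ and hence $v=0$. Since $w_0=0$, the total is $k+r$ calls.

\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}
Since $\gamma_{2n}>0$, we have $2n\le N$. Put $s_j=(1-\sigma_j^2)^{1/4}t_j$. Lemma~\ref{lem:normal} gives
\[
\Big\|\sum_jz_js_j\Big\|_{P^{-1}}^2=\sum_j\big(|z_j|^2+\sigma_j\Re (z_j^2)\big).
\]
Let $\sigma=2\gamma/(1+\gamma^2)\le\sigma_{2n}$. For $j\le n$, choose an angle $\vartheta_j$ with $\sigma_j\cos^2\vartheta_j-\sigma_{n+j}\sin^2\vartheta_j=\sigma$. The matrix $W$ with columns $s_j\cos\vartheta_j+\mathrm is_{n+j}\sin\vartheta_j$ satisfies
\[
\|Wz\|_{P^{-1}}^2=\|z\|^2+\sigma\Re(z^\TT z)=\frac{\|z+\gamma\bar z\|^2}{1+\gamma^2}.
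\]
Also $\|z\|_\gamma=\|z+\gamma\bar z\|/(1-\gamma^2)$. Rescale $W$ so that $\|Wz\|_{P^{-1}}=\|z\|_\gamma$.

For finite $\ell$, the function \eqref{eq:lift} is a Moreau envelope and so belongs to $\mathcal H_\ell$. For every $\ell$, the optimality condition in \eqref{eq:lift} shows that if $W^\HT g\in\partial\varphi(z)$ and $x=Wz+g/\ell$, then
\begin{equation}\label{eq:graph}
g\in\partial h_\varphi(x),\qquad h_\varphi(x)=\varphi(z)+\|g\|^2/(2\ell).
\end{equation}
Given a call $(w,H)$ to $h_\varphi$, set $B=(H+\ell^{-1}I)^{-1}$ and compute
\begin{equation}\label{eq:simulate}
z=\arg\min_{z'}\ \varphi(z')+\tfrac12\|Wz'-w\|_B^2.
\end{equation}
This is one call to $\varphi$, with the Hermitian matrix $(W^\HT BW)^{-1}\succ0$. Put $g=B(w-Wz)$ and $x=Wz+g/\ell$. Then $W^\HT g\in\partial\varphi(z)$ and $x+Hg=w$. Hence \eqref{eq:graph} supplies the whole answer.

Finally, $g^*=-P^{-1}Wz^*$ satisfies $W^\HT g^*\in\partial\varphi(z^*)$, and $Wz^*+g^*/\ell=-Q^{-1}g^*$. By \eqref{eq:graph}, this point minimizes $f+h_\varphi$. So $x^*=Jz^*$, where $J=Q^{-1}P^{-1}W$ satisfies $\|Jz\|_*=\|z\|_\gamma$. Define $\hat z_k$ by letting $J\hat z_k$ be the $\|\cdot\|_*$-projection of $\hat x_k$ onto the range of $J$. This does not increase the distance to $x^*$.

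\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}
Let $\beta=\sqrt{1-\gamma^2}$. We construct the answers first and the subspaces afterwards.

Suppose that $a_i$ and the answers $(z_i,g_i)$ are defined for $i<j$, and that the $j$th call is $(w_j,B_j^{-1})$, where $j\le k$. Choose a unit vector $a=a_j$ such that
\begin{align}
&u^\HT a=u^\TT a=0&&\text{for }u\in\{b\}\cup\{a_i,g_i\}_{i<j},\label{eq:c1}\\
&a^\TT B_ju=0&&\text{for }u\in\{w_j\}\cup\{a_i,\bar a_i\}_{i<j},\label{eq:c2}\\
&a^\TT a=a^\TT B_ja=0.\label{eq:c3}
\end{align}
These are $(4j-2)+(2j-1)+2<8k$ homogeneous polynomial equations in $a$, and none involves $\bar a$. Fewer than $n$ homogeneous polynomials of positive degree in $n$ complex variables have a common nonzero root \cite[Thm.~I.7.2]{hartshorne}. So $a_j$ exists. Let $z_j$ be the $B_j$-projection of $w_j$ onto
\[
\mathcal A_j=\beta a_1+\spn\{a_{i+1}-\bar a_i:1\le i<j\}.
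\]
Answer with $z_j$, $g_j=B_j(w_j-z_j)$ and the value $0$. The point $z_j$ lies in the span of $a_j$ and $\{a_i,\bar a_i\}_{i<j}$. Hence \eqref{eq:c2} and \eqref{eq:c3} give $a_j^\TT g_j=0$, that is,
\begin{equation}\label{eq:key}
g_j\perp\bar a_j.
\end{equation}

After $k$ calls, choose a unit vector $a_{k+1}$ satisfying \eqref{eq:c1} for $j=k+1$ and $a^\TT a=0$. These are $4k+3<8k$ equations. The $2k+2$ vectors $a_j,\bar a_j$ are orthonormal and orthogonal to $b$. Define
\[
d_\pm=\pm(a_{k+1}-\gamma\bar a_{k+1})-\beta\bar a_k,\qquad\mathcal A_\pm=\mathcal A_k+\C d_\pm.
\]
Each $z_j$ lies in both subspaces. By the projection property, $g_j$ is orthogonal to $a_{i+1}-\bar a_i$ for $i<j$. The other directions of $\mathcal A_\pm$ involve only $\bar a_j$ and $\{a_i,\bar a_i\}_{i>j}$. The vector $g_j$ is orthogonal to them by \eqref{eq:key} and \eqref{eq:c1}. Thus all answers are correct for both subspaces.

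To find the solutions, put
\begin{equation}\label{eq:p}
p_\pm=\beta\sum_{j=1}^k\gamma^{j-1}a_j\pm\gamma^ka_{k+1},\qquad z_\pm=p_\pm-\gamma\bar p_\pm.
\end{equation}
These points are feasible, because
\[
z_\pm=\beta a_1+\beta\sum_{i=1}^{k-1}\gamma^i(a_{i+1}-\bar a_i)+\gamma^kd_\pm.
\]
The gradient of $\frac12\|\cdot\|_\gamma^2$ at $z_\pm$ is $\beta^{-2}(p_\pm+\gamma\bar p_\pm)$. It is normal to $\mathcal A_\pm$, since for $1\le i<k$
\begin{align*}
(a_{i+1}-\bar a_i)^\HT(p_\pm+\gamma\bar p_\pm)&=\beta\gamma^i-\beta\gamma^i=0,\\
d_\pm^\HT(p_\pm+\gamma\bar p_\pm)&=\gamma^k(1-\gamma^2-\beta^2)=0.
\end{align*}
So $z_\pm$ are the solutions. Finally, $\|z_\pm\|_\gamma=\|p_\pm\|=1$ and $\|z_+-z_-\|_\gamma=\|p_+-p_-\|=2\gamma^k$.

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}
\emph{First part.} The upper bound is Lemma~\ref{lem:contract} with $r=0$. For the lower bound, we may assume $\gamma=\gamma_{16k}>0$. Apply Lemmas~\ref{lem:reduce} and~\ref{lem:pair} with $n=8k$. The output is the same for $\mathcal A_+$ and $\mathcal A_-$, so for one of them, say $\mathcal A$, the error is at least $\gamma^k$ while $\|x^*\|_*=1$. The data term \eqref{eq:lift} is
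\begin{equation}\label{eq:hard}
h_0(x)=\tfrac\ell2\|\Pi(x-u_0)\|^2\in\mathcal L_\ell.
\end{equation}
Here $u_0\in W\mathcal A$, and $\Pi$ is the orthogonal projection onto the normal space of $W\mathcal A$, which has dimension $N-k$. For $\ell=\infty$, read \eqref{eq:hard} as the constraint $\Pi x=\Pi u_0$.

We may shrink the range of $\Pi$ to any subspace containing $Qx^*$ and the $k$ returned subgradients. This changes neither the answers nor $x^*$, and gives any number of rows from $k+1$ to $N-k$.

\emph{Second part.} Lemma~\ref{lem:contract} with $r=k_\varepsilon-1\le N$ and $k_\varepsilon$ iterations gives $E_{2k_\varepsilon-1}(\mathcal L_\ell)\le\varepsilon$. Conversely, $E_k(\mathcal L_\ell)\le\varepsilon$ implies $\gamma_{16k}^{16k}\le\gamma_{16k}^k\le\varepsilon$, so $k_\varepsilon\le16k$.

\emph{Third part.} By Lemma~\ref{lem:reduce} with $n_0=2n$, it suffices to treat \eqref{eq:model}. We condition on the seed, so the method is deterministic. Fix $\eta\in(0,1)$. All limits below are in probability as $n\to\infty$, uniformly over methods. Constants in $O(\cdot)$ depend only on $k$ and $\gamma$.

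Let $a_1,\dots,a_{k+1}$ be independent circular complex Gaussian vectors with covariance $I/n$. The Gram matrix of the $a_j,\bar a_j$ tends to the identity. Define $p=p_+$ and $z^\circ=z_+$ by \eqref{eq:p}. Set $m_1=a_1$ and
\begin{align*}
m_j&=a_j+\bar a_{j-1}\quad(2\le j\le k),\\
m_{k+1}&=a_{k+1}+\gamma\bar a_{k+1}+\beta\bar a_k.
\end{align*}
Direct expansion gives
\begin{equation}\label{eq:cone}
p+\gamma\bar p=\beta\sum_{j=1}^k\gamma^{j-1}m_j+\gamma^km_{k+1}.
\end{equation}
Moreover $m_j^\HT z^\circ\to b_j$, where $b_1=\beta$ and $b_j=0$ for $j>1$. Let
\[
\mathcal C_j=\{v:\|v\|\le3,\ \ip{m_i}{v}\ge b_i-\eta\text{ for }i\le j\}.
\]
With probability tending to one, $z^\circ$ is interior to $\mathcal C_{k+1}$. The random instance is
\[
\varphi(z)=\min_{v\in\mathcal C_{k+1}}\ \tfrac\eta2\|v\|^2+\tfrac1{2\eta}\|z-v\|^2,
\]
with $\varphi=0$ if $\mathcal C_{k+1}$ is empty.

We first locate $z^*$. Comparing objective values at $z^*$ and $z^\circ$ gives $\|z^*\|_\gamma^2\le\|z^\circ\|_\gamma^2+9\eta$. Let $v^*$ attain the minimum in $\varphi(z^*)$. Then $(v^*-z^*)/\eta$ is the gradient of $\frac12\|\cdot\|_\gamma^2$ at $z^*$, so $\|v^*-z^*\|=O(\eta)$. It follows that $\ip{m_j}{z^*-z^\circ}\ge-O(\eta)$ for all $j$. The coefficients in \eqref{eq:cone} are positive, so with probability tending to one
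\begin{align}
\|z^*-z^\circ\|_\gamma^2&=\|z^*\|_\gamma^2-\|z^\circ\|_\gamma^2\nonumber\\
&\quad-2\beta^{-2}\ip{p+\gamma\bar p}{z^*-z^\circ}\le O(\eta).\label{eq:near}
\end{align}

Next we examine the answers. Apply \eqref{eq:simulate} with $W=I$ and $\ell=1/\eta$. It shows that the $j$th answer is a known function of the minimizer of
\[
\tfrac\eta2\|v\|^2+\tfrac12\|v-w_j\|_{B_j}^2
\]
over $\mathcal C_{k+1}$, where $B_j$ is Hermitian and $0\prec B_j\preceq I/\eta$. Consider an auxiliary run that uses instead the minimizer $v_j$ over $\mathcal C_j$, with $v_j=0$ if $\mathcal C_j$ has empty interior. In this run $(w_j,B_j)$ depends only on $a_1,\dots,a_{j-1}$, and $v_j$ depends only on $a_1,\dots,a_j$.

We claim that $m_i^\HT v_j\to0$ for $i>j$. Since $\|v_j\|\le3$, independence gives $a_i^\HT v_j\to0$ and $a_i^\TT v_j\to0$ for $i>j$. It remains to show that $a_j^\TT v_j\to0$. Let $\mathcal E$ be the span of $B_jw_j$ and $\{a_i,\bar a_i\}_{i<j}$, and put $G_s=(I+sB_j)^{-1}$. The Karush--Kuhn--Tucker conditions give
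\[
v_j=G_s(e+\lambda a_j),\qquad e\in\mathcal E,\quad0<s\le1/\eta,
\]
where $1/s$ is $\eta$ plus the multiplier of the ball constraint. Here $\|e+\lambda a_j\|\le3(1+\eta^{-2})$. As $\|a_j\|\to1$ and $\dist(a_j,\mathcal E)\to1$, both $|\lambda|$ and $\|e\|$ are bounded in probability. With $\Pi_{\mathcal E}$ the projection onto $\mathcal E$,
\[
|a_j^\TT v_j|\le\|e\|\,\|\Pi_{\mathcal E}G_s\bar a_j\|+|\lambda|\,|a_j^\TT G_sa_j|.
\]
For fixed $s$, condition on $a_1,\dots,a_{j-1}$. Since $\|G_s\|\le1$, the Gaussian moment formulas give
\[
\mathbb E\|\Pi_{\mathcal E}G_s\bar a_j\|^2\le\frac{2k}n,\qquad\mathbb E|a_j^\TT G_sa_j|^2\le\frac2n.
\]
Also $\|G_s-G_{s'}\|\le|s-s'|/\eta$. A finite net in $[0,1/\eta]$ therefore shows that both random quantities tend to zero uniformly in $s$. This proves the claim.

Consequently, with probability tending to one, every $v_j$ lies in $\mathcal C_{k+1}$, and the auxiliary run is the true run. Write its output as $\hat z_k=\hat p-\gamma\bar{\hat p}$. The vector $u=\hat p-\beta\sum_{j\le k}\gamma^{j-1}a_j$ is independent of $a_{k+1}$. Hence
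\[
\|\hat z_k-z^\circ\|_\gamma=\|u-\gamma^ka_{k+1}\|\ge\gamma^k\dist(a_{k+1},\C u)\to\gamma^k.
\]
Since $\|z^\circ\|_\gamma\to1$, \eqref{eq:near} bounds the relative error below by $\gamma^k-O(\sqrt\eta)$ with probability tending to one. Choose $\eta$ small and then $n$ large.

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
\emph{First part.} Let $b_0=\nabla f(x_0)$. Consider a term $h_0$ of the form \eqref{eq:hard} with $\Pi b_0=b_0$, and define
\[
h(x)=\tfrac\ell2\|\Pi(x-x_0-\delta u_0)-b_0/\ell\|^2\in\mathcal L_\ell.
\]
For $\ell=\infty$, this is again read as a constraint. In both cases $\partial h(x_0+\delta u)=\delta\,\partial h_0(u)-b_0$, and $h(x)=\|g\|^2/(2\ell)$ for $g\in\partial h(x)$. So a call $(w,H)$ to $h$ is answered by the call $((w-x_0+Hb_0)/\delta,H)$ to $h_0$.

The given method thus defines a method for $\frac12\|u\|_Q^2+h_0(u)$, with output $(\hat x_k-x_0)/\delta$. Apply the first part of Appendix~\ref{app:rates} to it, taking $b=W^\HT b_0$ in Lemma~\ref{lem:pair} to ensure $\Pi b_0=b_0$. If $u^*$ is the resulting solution, then $x'=x_0+\delta u^*$ satisfies
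\[
\|x'-x_0\|_*=\delta,\qquad\|\hat x_k-x'\|_*\ge\gamma_{16k}^k\delta.
\]
Moreover, $\partial F(x')$ contains $\nabla f(x')-b_0-Q(x'-x_0)=o(\delta)$. On a fixed ball around $x_0$, the function $F$ is strongly convex with a modulus independent of $h$. Its minimizer $x^*$ on that ball is therefore within $o(\delta)$ of $x'$, and is interior for small $\delta$.

\emph{Second part.} If the Hessian of $f$ were complex-linear everywhere, then $\nabla f$ would be entire with bounded derivative. By Liouville's theorem, the Hessian would be a constant Hermitian matrix, which is excluded. So at some $x_0$ the Hessian is $u\mapsto Ru+S\bar u$ with $S=S^\TT\ne0$. Choose a unit vector $u$ with $u^\HT S\bar u\ne0$, and rotate its phase to make this number nonreal. By continuity, there are $\rho>0$ and $0<\zeta\le L$ such that
\begin{equation}\label{eq:twist}
\big|\Im\big[(c-c')^\HT(\phi(c)-\phi(c'))\big]\big|\ge\zeta\|c-c'\|^2
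\end{equation}
for $c,c'\in x_0+[-\rho,\rho]u$. Here $\phi(c)=3Lc+\nabla f(c)$, which is $4L$-Lipschitz.

We now build a binary tree of data terms. Fix a smooth real function $\chi$ that is supported in the unit ball and equals $1$ on the ball of radius $1/2$. Choose $C\ge2$ so that, for every $d$, the Hessian of $x\mapsto\chi(x)\ip{d}{x}$ has norm at most $C\|d\|$. Put
\[
\delta=\frac1{4C},\qquad q=\frac{\zeta\delta}{8L},\qquad r_j=\rho q^j.
\]
Start from $c_\emptyset=x_0$ and $h_\emptyset(x)=\frac{3L}2\|x\|^2-\ip{\phi(x_0)}{x}$. For a word $\nu\in\{+,-\}^j$, define $c_{\nu\pm}=c_\nu\pm\delta r_ju$ and
\[
h_{\nu\pm}(x)=h_\nu(x)-\chi\Big(\frac{x-c_\nu}{r_j}\Big)\ip{\phi(c_{\nu\pm})-\phi(c_\nu)}{x-c_\nu}.
\]
Let $\mathcal B_\nu$ be the closed ball with center $c_\nu$ and radius $r_j$. Since $\delta+q\le1/4$, both balls $\mathcal B_{\nu\pm}$ lie within $r_j/4$ of $c_\nu$. In particular, all centers lie on the segment in \eqref{eq:twist}. By induction,
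\begin{equation}\label{eq:inside}
\nabla h_\nu(x)=3Lx-\phi(c_\nu)\quad\text{on }\mathcal B_\nu.
\end{equation}

The Hessian of each correction has norm at most $4CL\delta=L$ and vanishes outside the shell $r_j/2\le\|x-c_\nu\|\le r_j$. Along a branch these shells are disjoint. Hence $2LI\preceq\nabla^2h_\nu\preceq4LI$.

For an infinite sign sequence $\omega$ with prefixes $\omega|_j$, the corrections and their gradients are uniformly summable. The limit $h_\omega$ is thus $2L$-strongly convex and belongs to $\mathcal H_{4L}$. It agrees with $h_{\omega|_j}$ outside $\mathcal B_{\omega|_j}$. By \eqref{eq:inside}, $c_\nu$ is stationary for $f+h_\nu$, so the minimizer of $f+h_\omega$ is $x^*=\lim_jc_{\omega|_j}$. We take independent fair signs.

Next, fix $\nu\in\{+,-\}^j$ and a call $(w,H)$. Let $x_\pm$ be the points returned for $h_{\nu\pm}$. We claim that $x_+\in\mathcal B_{\nu+}$ and $x_-\in\mathcal B_{\nu-}$ cannot both hold. Suppose that they do, and let $\Delta$ denote the difference between the two signs. By \eqref{eq:call} and \eqref{eq:inside},
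\[
\Delta x=(I+3LH)^{-1}H\,\Delta\phi.
\]
This matrix is Hermitian, so $(\Delta x)^\HT\Delta\phi$ is real. Then \eqref{eq:twist} gives
\[
\zeta\|\Delta c\|^2\le|(\Delta c-\Delta x)^\HT\Delta\phi|\le2qr_j\cdot4L\|\Delta c\|.
\]
Thus $\|\Delta c\|\le\delta r_j$, contradicting $\|\Delta c\|=2\delta r_j$.

Finally, fix a deterministic method. After its $k$th call, insert the call $(\hat x_k,0)$, so that $\hat x_k$ is the point returned by call $2k$. Let $\tau(\nu)$ be the index of the first call that returns a point of $\mathcal B_\nu$ when the data term is $h_\nu$, with $\tau(\nu)=\infty$ if there is none. Every finite or infinite extension of $\nu$ agrees with $h_\nu$ outside $\mathcal B_\nu$. By uniqueness of the answers, it produces the same answers before call $\tau(\nu)$, and hence the same call $\tau(\nu)$.

It follows that $\tau(\nu\pm)\ge\tau(\nu)$. By the claim, we can designate at each word one sign for which $\tau$ increases by at least one, or is already infinite. The number of designated signs among the first $m$ signs of $\omega$ is binomial with parameters $m$ and $1/2$. Hoeffding's inequality therefore gives
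\[
\Pr\{\tau(\omega|_{5k})\le2k\}\le e^{-k/10}.
\]
By the Borel--Cantelli lemma, almost surely $\hat x_k\notin\mathcal B_{\omega|_{5k}}$ for all large $k$. The point $x^*$ is within $r_{5k}/4$ of the center of that ball, so $\|\hat x_k-x^*\|\ge\frac34\rho q^{5k}$. This proves the assertion with $c=q^5$. Fubini's theorem extends it to randomized methods.

\end{document}
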